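# Stratifying Across Training Rounds in Federated Learning: Multilevel Control Variates and Minimax Rates

Claude

*Autonomous unpublished manuscript*

***Abstract*—In federated learning, stratified client sampling removes the bias caused by time-varying client availability. The known guarantee for this approach, due to Tang and Wong, needs one client from every group in every round, and it decays as $1/T$ after $T$ rounds. In this work, we keep their sampling rule and let the central server learn the differences between groups across rounds. We propose a FedHS algorithm, which maintains control variates on an arbitrary hierarchy of groups. With $S$ clients per round and $\mu$-strongly convex losses, a level with $K$ groups contributes $O(H^2\min\{K,ST\}/(\mu S^2T^2))$ to the error, where $H$ is only the dissimilarity left by the preceding level. We prove that no randomized algorithm can avoid this term until $ST$ is of order $K+\sqrt{\kappa K}$, where $\kappa$ is the condition number. Beyond that point, FedHS makes the term decay with any prescribed power of $T$. When the squared dissimilarity within $K$ groups scales as $K^{-a}$ with $a<1$, the resulting rate is $(ST)^{-1-a}$ once $T$ is moderately larger than $\sqrt\kappa$. This rate is minimax optimal. For ill-conditioned losses, it is polynomially faster than any guarantee based on a single partition of the clients.**

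***Index Terms*—Federated learning, stratified sampling, control variates, minimax rate**

## I. Introduction

In federated learning (FL) [1], a central server trains a model by contacting a few clients in each training round. The clients hold different data, and the set of available clients changes over time. Tang and Wong in [2] showed that sampling uniformly from the available clients is then biased. Their FedSS algorithm removes the bias by drawing $S^k$ clients from the $N_k$ clients of each group $k$. Suppose there are $N$ clients, the losses are $\beta$-smooth and $\mu$-strongly convex, and each sampled client takes $Q$ local steps. Let $\kappa=\beta/\mu$. For $QT\ge\kappa$, the error bound in [2, Theorem 1] contains a term of order

$$\frac{\kappa Q}{\mu T}\sum_k\Big(\frac{N_k}{N}\Big)^2\Big(\frac1{S^k}-\frac1{N_k}\Big)H_{(k)}^2, \tag{1}$$

where $H_{(k)}^2$ is the gradient dissimilarity within group $k$. It also contains a drift term of order $1/T$, which relies on bounded gradients.

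Finer groups have smaller dissimilarity. However, (1) requires $S^k\ge1$, so at most $S$ groups can be used, even though the server contacts $ST$ clients in total. Moreover, clients are often grouped at several scales, e.g., by language, region, and city.

Several existing works exploit group structure. Zhao and Zhang in [3] and Yi *et al.* in [4] stratified each iteration of stochastic gradient and proximal methods, which leads to the same limit on the number of groups. Hofmann *et al.* in [5], Allen-Zhu *et al.* in [6], and Jhunjhunwala *et al.* in [7] shared stored gradients among similar samples or clients. Bietti and Mairal in [8] and Kulunchakov and Mairal in [9] studied finite sums with perturbed components. Applied to $K$ groups with within-group dissimilarity $H$ and $S=1$, the accelerated method in [9] reaches error $\varepsilon$ in $\tilde O(K+\sqrt{\kappa K}+H^2/(\mu\varepsilon))$ rounds. Nobile *et al.* in [10] fitted control variates by least squares. The guarantees of these gradient-based methods deteriorate as $\kappa$ grows.

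Local training can reduce this dependence on $\kappa$. Woodworth and Srebro in [11] showed that, for $K$ Lipschitz components and $T\ge K$ proximal queries, the optimal error scales as $K/T^2$ up to logarithms. There, $K$ multiplies the full squared Lipschitz constant. Hou *et al.* in [12] and Patel *et al.* in [13] analyzed local training under bounded heterogeneity, without group structure.

These works leave three questions:

- How can the server use many more than $S$ groups, at several scales, without changing the sampling rule?
- How much error does each scale contribute?
- Can any algorithm do better?

For the first question, we let each client solve a proximal problem shifted by a control variate, which the server learns at a different speed on each level. The second question is difficult because the shift changes the objective while the server applies momentum to it. We handle this with a primal-dual potential function. For the third question, we construct a hard instance for each level.

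Our contributions are as follows:

- We propose the FedHS (hierarchical stratification) algorithm and bound its error for every hierarchy (Theorem 1). Clients keep no state, and gradients need not be bounded.
- In the setting of [2] with proportional allocation, we remove the factor $\kappa Q$ from (1) and gain a further factor $\min\{1,N/(ST)\}$ (Corollary 1).
- We prove that each heterogeneity term in our bound is necessary up to its cutoff (Theorem 2). For power-law hierarchies, we obtain the minimax rate up to constants (Corollary 2). With $a<1$, it equals the classical rate of stratified integration [14].

Section II gives the system model, and Section III presents FedHS. Section IV contains the upper and lower bounds. Section V compares them with earlier guarantees, and Section VI concludes.

## II. System Model

Client $n\in\mathcal N=\{1,\dots,N\}$ has a loss function $f_n:\mathbb R^D\to\mathbb R$. The server knows nested partitions $\mathcal P_0,\dots,\mathcal P_J$ of $\mathcal N$, where $\mathcal P_0=\{\mathcal N\}$ and $\mathcal P_j$ refines $\mathcal P_{j-1}$. We call the sets in $\mathcal P_j$ the *groups of level $j$*. Let $K_j$ be $N$ divided by the size of the smallest such group. For groups of equal size, $K_j$ is the number of groups.

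### A. FL Process with Time-Varying Client Availability

There are $T$ training rounds. In round $t$, the server samples a set $\mathcal S_t$ of $S$ available clients. Each of them computes $Q$ stochastic gradients ($Q=EM$ in [2]).

**Assumption 1.** *Given the past, each client belongs to $\mathcal S_t$ with probability $S/N$. The inclusion events are pairwise non-positively correlated, and they are independent of the gradient noise in round $t$.*

FedSS sampling with proportional allocation has this property. Suppose that, given the past and their number, the available clients of each availability group $k$ form a uniformly random subset of that group, independently across groups. Their number may vary arbitrarily, provided it is at least $\lceil SN_k/N\rceil$. The server draws $SN_k/N$ of them uniformly.

Fractional quotas can be handled by dependent rounding [15], which preserves their means and their sum and makes them non-positively correlated. Within a group, the covariances are equal by symmetry. They are non-positive because a rounded quota has at most the variance of a binomial variable with the same mean.

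The availability groups need not be the groups of the hierarchy. In particular, a fine group may be entirely offline in a round.

### B. Performance Metric

Let $F=\sum_nf_n/N$, with minimizer $\omega^\star$ and minimum $F^\star$. Following [2], the *precision* of an output $\hat\omega$ is $\mathbb E[F(\hat\omega)]-F^\star$. We also consider $\mu\mathbb E\|\hat\omega-\omega^\star\|^2$, which is at most twice the precision.

## III. Sampling Error and FedHS Algorithm

### A. Equivalent Scheme and Notations

As in [2], we analyze an equivalent scheme in which every client trains and only the sampled clients report.

An *array* $g=(g_n)_{n\in\mathcal N}$ has one vector per client. Arrays have the inner product $\langle g,g'\rangle=\sum_n\langle g_n,g_n'\rangle/N$, and a vector is identified with a constant array. We write $\nabla f(y)=(\nabla f_n(y_n))_n$ and $g^\star=\nabla f(\omega^\star)$.

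Let $\Pi_j$ replace each entry by the average over its group of level $j$. An array is *centered* if $\Pi_0g=0$. For example, $g^\star$ is centered. The operators

$$P_j=\Pi_j-\Pi_{j-1}\quad(1\le j\le J),\qquad P_{J+1}=I-\Pi_J$$

are mutually orthogonal projections with sum $I-\Pi_0$.

### B. Sampling Error

From the sampled entries of an array $g$, the server forms the Horvitz–Thompson estimate $\hat g_n=(N/S)\,g_n\mathbf 1\{n\in\mathcal S_t\}$.

**Lemma 1** (Sampling Error)**.** *For a fixed array $g$, we have $\mathbb E\hat g=g$ and $\mathbb E\|\Pi_j(\hat g-g)\|^2\le2K_j\|g\|^2/S$ for $0\le j\le J$.*

*Proof.* Unbiasedness is immediate. The covariance matrix $\Sigma$ of the inclusion indicators is positive semidefinite and has non-positive off-diagonal entries. Hence, with sums taken over a group $G$,

$$\sum_{n\ne n'}\Sigma_{nn'}\langle g_n,g_{n'}\rangle\le-\sum_{n\ne n'}\Sigma_{nn'}\|g_n\|\|g_{n'}\|\le\sum_n\Sigma_{nn}\|g_n\|^2.$$

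Since $\Sigma_{nn}\le S/N$, we get $\mathbb E\|\sum_{n\in G}(\hat g_n-g_n)\|^2\le(2N/S)\sum_{n\in G}\|g_n\|^2$. Multiply by $1/(N|G|)\le K_j/N^2$ and sum over $G\in\mathcal P_j$. □

### C. FedHS Algorithm

Fix numbers $\tilde K_1,\dots,\tilde K_J$ with $\sum_jK_j/\tilde K_j\le1$, e.g., $\tilde K_j=JK_j$. Set $\tilde K_{J+1}=\infty$. Let $\lambda\ge256$ be a constant, specified in Section IV-C. The rounds are divided into *blocks*, and a block of $m$ rounds uses

$$\alpha=\frac14\max\Big\{\frac1S,\frac\lambda m\Big\},\qquad\gamma=\frac\lambda{\mu m},\qquad\eta_j=\frac1{32}\min\Big\{\alpha,\frac S{\tilde K_j}\Big\}. \tag{2}$$

If $512\alpha\gamma\beta>1/2$, it is a *proximal block*, and we set $\iota=1$ and $\tau=512\alpha\gamma$. Otherwise, it is a *gradient block*, and we set $\iota=0$ and $\tau=128\gamma/S$. In both cases, $128\gamma/S\le\tau\le512\alpha\gamma$. Level $j$ is *fast* if

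$$m\eta_j\ge\lambda(1+\beta\tau)/256, \tag{3}$$

and *slow* otherwise. Level $J+1$ is always slow.

*1) Local training:* Client $n$ receives a model $x$ and a control variate $c_n$. It works with $\tilde f_n=f_n-\langle c_n,\cdot\rangle$ and returns two vectors $d_n$ and $e_n$. In a gradient block, both equal the average of $Q$ stochastic gradients of $\tilde f_n$ at $x$.

In a proximal block, let $\theta=1/(4\sqrt{\beta\tau})$, $s_0=0$, and

$$s_i=s_{i-1}+\theta(1+\theta)^{\min\{i-1,\lfloor Q/2\rfloor\}},\qquad A_i=s_i^2,\qquad a_i=A_i-A_{i-1}.$$

Starting from $y^0=u^0=x$, the client computes, for $i=1,\dots,Q$,

$$r^i=\frac{A_{i-1}y^{i-1}+a_iu^{i-1}}{A_i},\quad u^i=x-\frac{\tau\sum_{l\le i}a_lG^l}{1+A_i},\quad y^i=\frac{A_{i-1}y^{i-1}+a_iu^i}{A_i},$$

where $G^i$ is a stochastic gradient of $\tilde f_n$ at $r^i$. It returns $d_n=\sum_ia_iG^i/A_Q$ and $e_n=(x-y^Q)/\tau$.

*2) Server update:* Given the block input $(x_{\rm in},c_{\rm in})$, the server sets $v_1=z_1=x_{\rm in}$ and $c_1=\sum_{j\text{ fast}}P_jc_{\rm in}$. In round $t=1,\dots,m$, it sends $x_t=(1-\alpha)v_t+\alpha z_t$ and the corresponding entry of $c_t$ to each sampled client. It then updates

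$$z_{t+1}=z_t-\gamma\Pi_0\hat d_t,\qquad v_{t+1}=x_t-\alpha\gamma\Pi_0\hat d_t,\qquad c_{t+1}=c_t+\sum_{j\le J}\eta_jP_j\hat e_t. \tag{4}$$

The block output $(x_{\rm out},c_{\rm out})$ is the average of $(x_t,c_t)$ over $t\le m$. The array $c_t$ is centered, and storing it takes one vector per group of level $J$.

*3) Schedule:* Let $q=\max\{1/2,\,Q^2/(8\ln(256S))^2\}$. Let $m_0$ be the least integer $m\ge128\lambda$ with $512\alpha\gamma\beta\le q$. Up to factors depending on $\lambda$, it equals

$$T_0=1+\sqrt{\kappa/q}+\kappa/(Sq).$$

Starting from $(\omega_0,0)$, the server runs $\lfloor T/(2m_0)\rfloor$ blocks of length $m_0$. It then runs blocks of lengths $2m_0,4m_0,\dots$, as long as the length is at most $T/4$. This takes at most $T$ rounds. The output is computed from the last block as

$$\hat\omega=x_{\rm out}-\frac{\iota\tau}m\sum_{t\le m}\Pi_0\hat e_t.$$

Every block satisfies $\alpha\le1/4$, $\alpha m\ge\lambda/4$, and $\mu\tau\le1$.

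**Remark 1** (Origin of the Components)**.** *Shifted proximal steps appear in progressive hedging [16] and Point-SAGA [17], and control variates for FL appear in SCAFFOLD [18]. Momentum on Moreau envelopes is used in [19]. The local routine is a variant of the accelerated method in [20], and the schedule follows [21]. The new components are the level-dependent update of $c_t$, the reset rule (3), and their joint analysis with momentum.*

## IV. Convergence Analysis and Optimality

### A. Assumptions of Loss Functions and Datasets

**Assumption 2.** *Each $f_n$ is $\beta$-smooth and $\mu$-strongly convex.*

**Assumption 3.** *Stochastic gradients use independent mini-batches and are unbiased. Those of client $n$ have variance at most $\sigma_n^2$. We write $\sigma^2=\sum_n\sigma_n^2/N$.*

Given $H_0\ge\dots\ge H_J\ge0$, let $\mathcal G$ be the set of arrays $g$ with $\|g-\Pi_jg\|\le H_j$ for all $0\le j\le J$.

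**Assumption 4.** *$g^\star\in\mathcal G$.*

**Assumption 5.** *$\nabla f(\omega)\in\mathcal G$ for every $\omega\in\mathbb R^D$.*

Thus, $H_j^2$ bounds the average within-group variance of the gradients at level $j$. Assumption 5 is the counterpart of [2, Assumption 5], which is imposed along the FedSS trajectory. We use it only in Theorem 1(b). FedHS does not need to know $H_j$ or $\sigma$.

### B. Progress in One Block

For an array $y$, define

$$B(y)=\frac1N\sum_n\big(f_n(y_n)-f_n(\omega^\star)-\langle g_n^\star,y_n-\omega^\star\rangle\big).$$

This function is $\beta$-smooth and $\mu$-strongly convex, with minimum zero and gradient $\nabla f(y)-g^\star$. Hence,

$$\|\nabla f(y)-g^\star\|^2\le2\beta B(y). \tag{5}$$

For a vector $x$, we have $B(x)=F(x)-F^\star$. In a gradient block, let $\Phi(x,c)=B(x)$. In a proximal block, let

$$\Phi(x,c)=\min_e\Big\{B(x-\tau e)+\frac\tau2\|e\|^2+\tau\langle e,c-g^\star\rangle\Big\}, \tag{6}$$

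where $e$ ranges over arrays. The function $\mathcal M(x)=\Phi(x,g^\star)$ is convex, and

$$\frac\mu4\|x-\omega^\star\|^2\le\mathcal M(x)\le B(x)\le(2+\beta\tau)\mathcal M(x), \tag{7}$$

$$-\frac\tau2\|c-g^\star\|^2\le\Phi(x,c)\le2\mathcal M(x)+\frac\tau2\|c-g^\star\|^2,\qquad\Phi(\omega^\star,c)\le0. \tag{8}$$

These bounds are immediate in a gradient block. In a proximal block, the first inequality in (7) follows from strong convexity and $\mu\tau\le1$. The last follows from smoothness at the minimizer in (6) with $c=g^\star$, where $\nabla B(x-\tau e)=e$. The others follow from Young's inequality or from the choice $e=0$.

**Lemma 2** (Local Training)**.** *Fix $x$ and a centered $c$. Let $d,e$ be the returned arrays, with means $\bar d,\bar e$. Define*

$$Z=\tfrac12\mathbb E\big[B(x-\iota\tau e)+\tau\|e\|^2\big],\qquad\epsilon=\iota\tau\Big(\frac\alpha{32}\mathbb E\|e\|^2+\frac{64\sigma^2}Q\Big).$$

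*There is a number $U$ such that, for all vectors $s$ and centered arrays $c'$:*

*(a) $\Phi(x+s,c)\ge U+\langle\bar d,s\rangle-\epsilon$;*

*(b) $\Phi(x+s,c+c')\le U+\langle\bar e,s+\iota\tau c'\rangle+\|s\|^2/(8\alpha\gamma)$;*

*(c) $U\ge Z+\tau\langle\bar e,c-g^\star\rangle-\tau\sigma^2/Q$;*

*(d) $2\alpha\gamma\|\bar d-\bar e\|^2\le\epsilon$ and $\mathbb E\|d\|^2\le4\mathbb E\|e\|^2+256\sigma^2/Q$;*

*(e) $\mathcal M(x)\le2Z$ and $\|c-g^\star\|^2\le C(\beta+1/\tau)(Z+\tau\sigma^2/Q)$ for a numerical constant $C$.*

The proof is in the Appendix. We measure the error of a pair $(x,c)$ by

$$\mathcal E_m(x,c)=\mathcal M(x)+\frac\tau{1+\beta\tau}\|c-g^\star\|^2.$$

Let $k_j=\max\{1,m\eta_j\}$ and $\|g\|_\eta^2=\sum_{j\le J}\|P_jg\|^2/\eta_j$. Define

$$\nu=\Big(5+\frac{128\iota}\alpha\Big)\frac{\tau\sigma^2}Q,\qquad b(m)=\nu+\sup_{g\in\mathcal G}\sum_{j\text{ slow}}\frac\tau{k_j}\|P_jg\|^2.$$

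**Lemma 3** (One Block)**.** *Let $Y=\mathcal E_m(x_{\rm in},c_{\rm in})/\lambda+b(m)$, and let $Z_t$ be the value of $Z$ at $(x_t,c_t)$. Under Assumptions 1–4, there is a numerical constant $C_0$, independent of $\lambda$, such that given the block input,*

$$\mathbb E\Big[\mathcal E_m(x_{\rm out},c_{\rm out})+\frac1m\sum_{t\le m}Z_t+\frac\tau m\|c_{m+1}-c_1\|_\eta^2\Big]\le C_0Y. \tag{9}$$

*Proof.* Let $c^\circ=\sum_{j:\,m\eta_j\ge1}P_jg^\star$ and $r=g^\star-c^\circ$. We use the potential

$$\Psi=\frac{1-\alpha}\alpha\Phi(v,c)+\frac{\|z-\omega^\star\|^2}{2\gamma}+\frac\tau2\|c-c^\circ\|_\eta^2.$$

Consider one round, condition on the past, and mark updated quantities with $+$.

*Model update:* Let $\xi=\Pi_0\hat d$. Lemma 1 and the independence of the clients' noise give

$$\mathbb E\|\xi\|^2\le\|\Pi_0\bar d\|^2+\Big(\frac1N+\frac2S\Big)\mathbb E\|d\|^2\le\|\Pi_0\bar d\|^2+\frac3S\mathbb E\|d\|^2.$$

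Apply Lemma 2(a) at the points $v$ and $\omega^\star$, with weights $1-\alpha$ and $\alpha$. Using $\Phi(\omega^\star,c)\le0$ and expanding $\|z^+-\omega^\star\|^2$, we obtain

$$U+\frac\alpha{2\gamma}\big(\mathbb E\|z^+-\omega^\star\|^2-\|z-\omega^\star\|^2\big)\le(1-\alpha)\Phi(v,c)+\frac{\alpha\gamma}2\mathbb E\|\xi\|^2+\epsilon. \tag{10}$$

Lemma 2(b) and $\eta_j\le\alpha/32$ give

$$\mathbb E\Phi(v^+,c^+)\le U-\alpha\gamma\langle\Pi_0\bar e,\Pi_0\bar d\rangle+\frac{\alpha\gamma}8\mathbb E\|\xi\|^2+\frac{\alpha\tau}{32}\mathbb E\|e\|^2. \tag{11}$$

Since $\alpha\le1/4$, Young's inequality gives

$$(1-\alpha)\langle\Pi_0\bar e,\Pi_0\bar d\rangle\ge\tfrac58\|\Pi_0\bar d\|^2-2\|\bar d-\bar e\|^2.$$

*Control variate update:* By (2), we have $\sum_{j\le J}2\eta_jK_j/S\le1/16$ and $\eta_j\le1/128$. Lemma 1 therefore gives $\sum_j\eta_j\mathbb E\|P_j\hat e\|^2\le\mathbb E\|e\|^2/8$, and so

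$$\tfrac12\big(\mathbb E\|c^+-c^\circ\|_\eta^2-\|c-c^\circ\|_\eta^2\big)\le\langle\bar e,c-c^\circ\rangle+\tfrac1{16}\mathbb E\|e\|^2. \tag{12}$$

*Change of the potential:* Add (10), (11), and (12) with weights $1/\alpha$, $(1-\alpha)/\alpha$, and $\tau$. Using the first part of Lemma 2(d),

$$\mathbb E\Psi^+-\Psi\le-U+\tau\langle\bar e,c-c^\circ\rangle+\frac{2\epsilon}\alpha+\frac{2\gamma}S\mathbb E\|d\|^2+\frac{3\tau}{32}\mathbb E\|e\|^2.$$

By Lemma 2(c), the first two terms are at most

$$-Z+\tau\langle\bar e,r\rangle+\frac{\tau\sigma^2}Q\le-Z+\frac\tau{32}\mathbb E\|e\|^2+8\tau\|r\|^2+\frac{\tau\sigma^2}Q.$$

By Lemma 2(d) and $\tau\ge128\gamma/S$, the next two terms are at most $\frac\tau8\mathbb E\|e\|^2+(4+128\iota/\alpha)\tau\sigma^2/Q$. The coefficients of $\tau\mathbb E\|e\|^2$ sum to $1/4$, and $\tau\mathbb E\|e\|^2\le2Z$. Thus,

$$\mathbb E\Psi^+-\Psi\le-Z/2+8\tau\|r\|^2+\nu. \tag{13}$$

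*Summation:* Since $\eta_j\le\alpha/32$ and $\alpha m\ge1$,

$$\frac\tau{2\alpha}\|c_t-g^\star\|^2\le\frac\tau{32}\|c_t-c^\circ\|_\eta^2+m\tau\|r\|^2.$$

Together with (7), (8), and $\alpha m\ge\lambda/4$, this yields

$$\Psi_{m+1}\ge\frac\tau4\|c_{m+1}-c^\circ\|_\eta^2-m\tau\|r\|^2,\qquad\Psi_1\le\frac{10m}\lambda\mathcal M(x_{\rm in})+\tau\|c_1-c^\circ\|_\eta^2+m\tau\|r\|^2.$$

Every fast level has $m\eta_j\ge1$. Hence, by (3) and the definition of $c_1$,

$$\frac\tau m\|c_1-c^\circ\|_\eta^2+\tau\|r\|^2\le\frac{256}\lambda\cdot\frac{\tau\|c_{\rm in}-g^\star\|^2}{1+\beta\tau}+\sum_{j\text{ slow}}\frac\tau{k_j}\|P_jg^\star\|^2\le256Y.$$

Summing (13) over the block now bounds the last two terms in (9). The first term follows from Lemma 2(e), the convexity of $\mathcal E_m$, and $\tau\sigma^2/Q\le\nu$. □

### C. Precision

Fix $p\ge1$ and set $\lambda=\max\{256,2^{p+5}C_0\}$. Let $\varphi(u)=(1+u)^{-p}$ and $\Delta=F(\omega_0)-F^\star+H_0^2/\beta$.

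**Theorem 1** (Precision)**.** *There is a constant $C$, depending only on $p$, such that the following holds for $T\ge CT_0$. Define*

$$\begin{aligned}\mathcal B={}&\frac{H_J^2+\sigma^2/Q}{\mu ST}+\sum_{j=1}^J\frac{H_{j-1}^2\min\{\tilde K_j,ST\}}{\mu S^2T^2}\,\varphi\Bigg(\frac{ST}{\tilde K_j+\sqrt{\kappa\tilde K_j}}\Bigg)\\&+\frac{H_0^2}{\mu T^2}\,\varphi\Big(\frac T{\sqrt\kappa}\Big)+\frac{\sigma^2}{\mu QT}\,\varphi\Big(\frac T{\sqrt\kappa+\kappa/S}\Big)+\Delta\exp\Big(-\frac T{CT_0}\Big).\end{aligned} \tag{14}$$

*(a) Under Assumptions 1–4, FedHS satisfies*

$$\mu\mathbb E\|\hat\omega-\omega^\star\|^2\le C\mathcal B,\qquad\mathbb E[F(\hat\omega)]-F^\star\le C\Big(1+\frac\kappa{T^2}+\frac\kappa{ST}\Big)\mathcal B.$$

*(b) Under Assumptions 1–5, it satisfies*

$$\mathbb E[F(\hat\omega)]-F^\star\le C\Big(1+\frac\kappa{ST^2}\Big)\mathcal B.$$

The proof is in the Appendix. In (14), the size of level $j$ multiplies $H_{j-1}^2$, which can be much smaller than $H_0^2$. Only the dissimilarity left by the finest level is charged permanently at the rate $1/(ST)$. If $Q\ge\sqrt\kappa\ln(256S)$, then $T_0=O(1)$.

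### D. Lower Bound

We consider all randomized algorithms that select at most $S$ clients per round, with every client available. Each selected client makes at most $Q$ sequential gradient queries. A query may depend on all earlier rounds and on that client's answers in the current round.

Suppose that the groups of each level have equal size and that $2\le K_1<\dots<K_J=N$ are powers of two. The last level consists of individual clients and has $H_J=0$. Such a level can be appended to any hierarchy.

**Theorem 2** (Lower Bound)**.** *There is a numerical constant $c_0>0$ with the following property. For every algorithm, there is an instance satisfying Assumptions 2–5, with $F(\omega_0)-F^\star\le(H_0^2+\sigma^2)/\mu$, on which $\mu\mathbb E\|\hat\omega-\omega^\star\|^2$ is at least $c_0$ times the largest of*

$$\frac{\sigma^2}{\mu QST},\qquad\frac{H_0^2}{\mu T^2}\mathbf 1\{T\le c_0\sqrt\kappa\},\qquad\max_j\frac{H_{j-1}^2\min\{K_j,ST\}}{\mu S^2T^2}\mathbf 1\big\{ST\le c_0(K_j+\sqrt{\kappa K_j})\big\}.$$

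The proof is in the Appendix. With $\tilde K_j=JK_j$, each heterogeneity term in (14) has the correct size and the correct cutoff location, up to a factor $O(J)$. We do not claim that the decay after the cutoffs or the last two terms of (14) are optimal.

## V. Performance Comparison

The comparisons in this section are analytical. We write $\lesssim$ for an inequality up to a constant that depends only on $p$ and on the fixed exponents in Corollary 2.

### A. Comparison with FedSS

Let $\mathcal P_1$ be the groups of [2]. Proportional allocation in FedSS requires $SN_k/N\ge1$, so $K_1\le S$. Let $\mathcal P_2$ consist of individual clients, and take $\tilde K_j=2K_j$. Theorem 1(b) gives the following result.

**Corollary 1** (Setting of FedSS)**.** *Under Assumptions 1–5, if $T\ge CT_0$ and $ST^2\ge\kappa$, then*

$$\mathbb E[F(\hat\omega)]-F^\star\lesssim\frac{H_1^2}{\mu ST}\min\Big\{1,\frac N{ST}\Big\}+\frac{H_0^2}{\mu T^2}+\frac{\sigma^2}{\mu QT}\Big(\frac1S+\varphi\Big(\frac T{\sqrt\kappa+\kappa/S}\Big)\Big)+\Delta\exp\Big(-\frac T{CT_0}\Big).$$

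Here, $H_1^2$ corresponds to $\sum_kN_kH_{(k)}^2/N$. With the same allocation and $S\le N/2$, (1) is of order $\kappa QH_1^2/(\mu ST)$. Corollary 1 removes the factor $\kappa Q$ and replaces the drift term of order $1/T$ by $H_0^2/(\mu T^2)$. The population size $N$ multiplies only the within-group dissimilarity.

### B. Power-Law Hierarchies

Suppose $K_j=2^j$ for $j\le J=\log_2N$, and $H_j^2=H^2K_j^{-a}$ for $j<J$. For example, $a=2/r$ when the gradients are Lipschitz in a client descriptor that ranges over a regular $r$-dimensional grid. Define

$$K_\star=\begin{cases}ST,&0<a<1,\\ \min\{ST,\max\{1,S^2T^2/\kappa\}\},&a>1.\end{cases}$$

**Corollary 2** (Minimax Rate)**.** *Fix $a\ne1$ and $\delta>0$. Consider the instances satisfying Assumptions 2–5 with $\sigma=0$ and $F(\omega_0)-F^\star\le H^2/\mu$. Let $Q\ge\sqrt\kappa\ln(256S)$, $N\ge CST$, and $T\ge\max\{C,S^\delta\sqrt\kappa\}$, where $C$ depends only on $a$ and $\delta$. Then the minimax precision is*

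$$\Theta\Big(\frac{H^2K_\star^{1-a}}{\mu S^2T^2}\Big), \tag{15}$$

*and FedHS attains it under Assumption 1.*

*Proof.* For the lower bound, apply Theorem 2 at the first level with $K_j\ge K_\star/c_0^2$.

For the upper bound, let $j_\star=\lceil\log_2K_\star\rceil$ and $\tilde K_j=4K_j(1+|j-j_\star|)^2$. Take $p=2a+(2+2a)/\delta+1$. We bound the sum in (14), omitting the common factor $H^2/(\mu S^2T^2)$.

If $a<1$, the $j$th term is $\lesssim K_j^{-a}\tilde K_j$ for $j\le j_\star$, and $\lesssim K_j^{-a}ST$ for $j>j_\star$. If $a>1$, it is $\lesssim K_j^{-a}\tilde K_j$ for $j\ge j_\star$. For $j<j_\star$, we then have $K_\star\le\min\{ST,S^2T^2/\kappa\}$, so $\varphi$ supplies an additional factor $\lesssim(\tilde K_j/K_\star)^a$. In each case, the terms decay geometrically in $|j-j_\star|$ up to a polynomial factor. Their sum is $\lesssim K_\star^{1-a}$.

Let $u=T/\sqrt\kappa\ge S^\delta$. Since $T_0=O(1)$, the remaining terms of (14) are $\lesssim H^2u^{-p}/(\mu T^2)$. This is dominated by (15), because $K_\star^{1-a}/S^2\ge(Su)^{-2a}/S^2\ge u^{-p}$. Theorem 1(b) completes the proof. □

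For $a<1$, the rate is $(ST)^{-1-a}$ and does not depend on $\kappa$. For $a>1$, the condition number limits the number of useful groups.

The following table considers $S=1$, $a=2/3$, and $\kappa=T^{3/2}$, with $H^2/\mu=1$.

| Guarantee | Precision |
|---|---|
| FedSS [2, Theorem 1] | no better than $T^{-1}$ |
| Accelerated variance reduction [9], best partition | $\tilde O(T^{-4/3})$ |
| Any algorithm, given the dissimilarity bounds of one partition only | $\Omega(T^{-7/5})$ |
| FedHS | $\Theta(T^{-5/3})$ |

The second row uses $K\approx T^2/\kappa$ groups. For the third row, apply Theorem 2 to the hierarchy consisting of $K$ groups and the individual clients. If $K\le T^{3/5}$, the second level gives $\Omega(K^{-2/3}/T)$. Otherwise, for large $T$, the first level gives $\Omega(\min\{K,T\}/T^2)$. Both are $\Omega(T^{-7/5})$. Thus, no guarantee based on one partition can reach (15), however much local computation is allowed.

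## VI. Conclusion

We showed that the benefit of stratification in FL is not limited by the number of clients sampled per round. FedHS learns control variates on a hierarchy of groups, and each level costs only its size times the dissimilarity left by the preceding level. Our lower bound shows that this cost is necessary, and it gives the minimax rate for power-law hierarchies.

Two questions remain open. The first is whether the dependence on $J$ can be removed for arbitrary hierarchies. The second is how to combine FedHS with the optimal allocation in [2, Proposition 1], since our analysis covers proportional allocation only.

## Appendix

### 1) Lemmas

**Lemma 4** (Local Certificate)**.** *In a proximal block, let $\rho=\exp(-Q\theta/2)$. Then $\rho\le\alpha/64$. Moreover, there is an affine function $\ell_n\le\tilde f_n$ with slope $\bar d_n$ such that*

$$\mathbb E\Big[\tilde f_n(x-\tau e_n)+\frac\tau2\|e_n\|^2+\frac{\tau(1-\rho)}2\|d_n\|^2\Big]\le\ell_n(x)+\frac{32\tau\sigma_n^2}Q. \tag{16}$$

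*Proof.* Since $1/2<\beta\tau\le q$, we have $\theta^2\le1/8$ and $\rho\le1/(256S)\le\alpha/64$. In particular, $Q\theta\ge4$.

Let $W_i=1+A_i$ and $\delta_i=s_i-s_{i-1}$. Then $\delta_i\le\theta(1+s_{i-1})$, $a_i\le2s_i\delta_i$, and $\delta_i\le\delta_Q\le2s_Q/Q$. By the Cauchy–Schwarz inequality, $A_i\le(\theta^2+(1+\theta)^2)W_{i-1}\le2W_{i-1}$. Also, $s_Q\ge Q\delta_Q/2\ge(1+\theta)^{Q/2}$. These bounds give

$$\frac{\beta a_i^2}{A_i}\le\frac{W_{i-1}}{2\tau},\qquad\sum_i\frac{a_i^2}{W_{i-1}}\le\frac{32A_Q}Q,\qquad\frac1{A_Q}\le\rho. \tag{17}$$

Let $R(u)=\|u-x\|^2/(2\tau)$, $\ell^i(u)=\tilde f_n(r^i)+\langle G^i,u-r^i\rangle$, and $\zeta^i=G^i-\nabla\tilde f_n(r^i)$. The point $u^i$ minimizes $\sum_{l\le i}a_l\ell^l+W_iR$. The minimum value $V_i$ satisfies $V_0=0$ and

$$V_i=V_{i-1}+\frac{W_{i-1}}{2\tau}\|u^i-u^{i-1}\|^2+a_i(\ell^i+R)(u^i).$$

Since $y^i-r^i=a_i(u^i-u^{i-1})/A_i$, smoothness, convexity, and (17) give

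$$A_i(\tilde f_n+R)(y^i)\le A_{i-1}(\tilde f_n+R)(y^{i-1})+a_i(\ell^i+R)(u^i)-a_i\langle\zeta^i,u^i-r^i\rangle+\frac{W_{i-1}}{4\tau}\|u^i-u^{i-1}\|^2.$$

By Young's inequality, $A_i(\tilde f_n+R)(y^i)-V_i$ therefore increases in step $i$ by at most

$$-a_i\langle\zeta^i,u^{i-1}-r^i\rangle+\tau a_i^2\|\zeta^i\|^2/W_{i-1}.$$

The first term has mean zero. Thus, $\mathbb E(\tilde f_n+R)(y^Q)\le\mathbb EV_Q/A_Q+32\tau\sigma_n^2/Q$. Direct minimization gives

$$\frac{V_Q}{A_Q}=\sum_i\frac{a_i\ell^i(x)}{A_Q}-\frac{\tau\|d_n\|^2}{2(1+1/A_Q)}.$$

The function $\ell_n=\mathbb E\sum_ia_i\ell^i/A_Q$ lies below $\tilde f_n$ by convexity and unbiasedness. This proves (16). □

*Proof of Lemma 2.* In a gradient block, take $U=B(x)$. Then $\bar d=\bar e=\nabla f(x)-c$, $\beta\le1/(4\alpha\gamma)$, and $\beta\tau\le1/2$. Parts (a) and (b) follow from convexity and smoothness, and (d) is immediate. Part (e) follows from $c-g^\star=(\nabla f(x)-g^\star)-\bar e$ and (5). The same identity gives

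$$\tau\langle\bar e,c-g^\star\rangle\le\frac\tau2\|\nabla f(x)-g^\star\|^2-\frac\tau2\|\bar e\|^2\le\frac{B(x)}2-\frac\tau2\mathbb E\|e\|^2+\frac{\tau\sigma^2}{2Q},$$

which proves (c).

In a proximal block, let $U$ be the expected value of the objective in (6) at the returned $e$. Part (c) and the bound $\mathcal M(x)\le2Z$ are immediate. As $c$ and $g^\star$ are centered, that objective can be written, with $y=x-\tau e$, as

$$\frac1N\sum_n\tilde f_n(y_n)+\frac{\|y-x\|^2}{2\tau}-F^\star.$$

Using the returned $y$ as a candidate at $(x+s,c+c')$ and taking expectations proves (b).

Let $\epsilon'=\tau\rho\mathbb E\|d\|^2/2+32\tau\sigma^2/Q$. Replacing $\tilde f_n$ by $\ell_n$, minimizing over $y$, and applying (16) gives

$$\Phi(x+s,c)\ge\frac1N\sum_n\ell_n(x+s)-\frac\tau2\|\bar d\|^2-F^\star\ge U+\langle\bar d,s\rangle-\epsilon'.$$

Next, let $\bar y=x-\tau\bar e$. The function $\tilde f_n-\ell_n$ is nonnegative and $\beta$-smooth, so its value at $\bar y_n$ is at least $\|\nabla\tilde f_n(\bar y_n)-\bar d_n\|^2/(2\beta)$. Combining this with (16) and Jensen's inequality,

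$$\frac\tau2\mathbb E\|d-\bar e\|^2+\frac1{2\beta}\|\nabla f(\bar y)-c-\bar d\|^2\le\epsilon'. \tag{18}$$

Hence, $\mathbb E\|d\|^2\le2\|\bar e\|^2+2\rho\mathbb E\|d\|^2+128\sigma^2/Q$. This gives the second part of (d), which in turn implies $\epsilon'\le\epsilon$. Part (a) and the rest of (d) follow. Finally, (5) and (18) give $\|c-g^\star\|^2\le3(\|\bar d\|^2+2\beta\epsilon+2\beta\mathbb EB(y))$, which proves (e). □

**Lemma 5** (Error Floor)**.** *There is a constant $C_1$, depending only on $\lambda$, such that*

$$\begin{aligned}b(m)\lesssim{}&\sum_{j=1}^{J+1}\frac{H_{j-1}^2\min\{\tilde K_j,Sm\}}{\mu S^2m^2}\mathbf 1\Big\{Sm\le C_1\big(\tilde K_j+\sqrt{\kappa\tilde K_j}\big)\Big\}\\&+\frac{H_0^2}{\mu m^2}\mathbf 1\{m\le C_1\sqrt\kappa\}+\frac{\sigma^2}{\mu Qm}\Big(\frac1S+\mathbf 1\{m\le C_1(\sqrt\kappa+\kappa/S)\}\Big).\end{aligned}$$

*Proof.* A proximal block has $m\lesssim\sqrt\kappa+\kappa/S$, which gives the bound on $\nu$. For a slow level $j$, there are three cases.

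1. Suppose $\tau>128\gamma/S$. Then the block is proximal and $\tau=128\lambda^2/(\mu m^2)$. Thus, $m\lesssim\sqrt\kappa$ and $\tau/k_j\lesssim1/(\mu m^2)$.
2. Suppose $\eta_j=\alpha/32$. Then $m\eta_j\ge\lambda/128$, so the failure of (3) implies $m\eta_j<\lambda\beta\tau/128$. Since $\tau\le512\alpha\gamma$, we again have $m\lesssim\sqrt\kappa$ and $\tau/k_j\lesssim1/(\mu m^2)$.
3. Otherwise, $\tau=128\gamma/S$ and $\eta_j=S/(32\tilde K_j)$. Then $\tau/k_j\lesssim\min\{\tilde K_j,Sm\}/(\mu S^2m^2)$. The failure of (3) gives $Sm/\tilde K_j\lesssim1+\kappa/(Sm)$, and so $Sm\lesssim\tilde K_j+\sqrt{\kappa\tilde K_j}$.

For $g\in\mathcal G$, use $\sum_j\|P_jg\|^2\le H_0^2$ in the first two cases and $\|P_jg\|\le H_{j-1}$ in the third. □

### 2) Proof for Theorem 1

*Recursion over blocks:* We first show that $\mathcal E_{2m}\le4\mathcal E_m$. Doubling $m$ decreases $\tau$, so the second term of $\mathcal E_m$ decreases. It also divides $\alpha\gamma$ by at most four. Between two proximal blocks, $\mathcal M$ therefore grows by a factor of at most four. When a proximal block is followed by a gradient block, the former has $\beta\tau\le2$, and (7) gives the same factor. Between gradient blocks, $\mathcal M$ does not change.

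Let $Y_i$ be the expected value of $Y$ in block $i$, which has length $m_i$. Lemma 3 and the choice of $\lambda$ give

$$Y_1\le\Delta+b(m_0),\qquad Y_{i+1}\le2^{-p-3}Y_i+b(m_{i+1}).$$

For $T\ge4m_0$, the last block has length greater than $T/8$. Its value $\bar Y$ of $Y_i$ thus satisfies

$$\bar Y\lesssim2^{-T/(2m_0)}\Delta+\sum_m(m/T)^{p+3}b(m),$$

where the sum is over the distinct block lengths.

Each term in Lemma 5 has the form $h(m)\mathbf 1\{m\le C_1T'\}$, where $T'\le\infty$ and $h(m)\le(T/m)^2h(T)$. Its contribution is a geometric sum, which is $\lesssim h(T)\varphi(T/T')$. Therefore, $\bar Y\lesssim\mathcal B$.

If the last block is a gradient block, then $\hat\omega=x_{\rm out}$, and all claims follow from (7) and (9). We now suppose that it is proximal.

*Part (a):* In the last block, define

$$\tilde e=\frac1m\sum_te_t,\qquad\tilde y=x_{\rm out}-\tau\tilde e,\qquad\tilde\omega=\Pi_0\tilde y.$$

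By convexity and (9), $\mathbb E[B(\tilde y)+\tau\|\tilde e\|^2]\lesssim\bar Y$. The arrays $\hat e_t-e_t$ are martingale differences, so Lemma 1 gives

$$\mathbb E\|\hat\omega-\tilde\omega\|^2\le\frac{2\tau^2}{Sm^2}\sum_t\mathbb E\|e_t\|^2\lesssim\frac{\tau\bar Y}{Sm}. \tag{19}$$

Hence, $\mathbb E\|\hat\omega-x_{\rm out}\|^2\lesssim\tau\bar Y$. The distance bound follows from (7), (9), and $\mu\tau\le1$. Smoothness and (5) give

$$B(x')\le2B(x)+\beta\|x'-x\|^2. \tag{20}$$

With (7), this yields $\mathbb EB(\hat\omega)\lesssim(1+\beta\tau)\bar Y$. Since $\beta\tau\lesssim\kappa/T^2+\kappa/(ST)$, part (a) follows.

*Part (b):* Summing (4) over the block gives

$$c_{m+1}-c_1=\sum_{j\le J}\eta_jP_j\Big(m\tilde e+\sum_t(\hat e_t-e_t)\Big).$$

By Lemma 1 and (9),

$$\tau\sum_jm\eta_j\mathbb E\|P_j\tilde e\|^2\le\frac{2\tau}m\mathbb E\|c_{m+1}-c_1\|_\eta^2+\frac\tau{8m}\sum_t\mathbb E\|e_t\|^2\lesssim\bar Y.$$

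Together with $\tau\mathbb E\|\tilde e\|^2\lesssim\bar Y$, this gives $\tau\sum_{j\le J+1}k_j\mathbb E\|P_j\tilde e\|^2\lesssim\bar Y$.

Let $g=\nabla f(\tilde\omega)-g^\star$. Since $\tilde\omega-\tilde y=\tau\sum_jP_j\tilde e$, convexity and Young's inequality give

$$B(\tilde\omega)\le B(\tilde y)+\langle g,\tilde\omega-\tilde y\rangle\le B(\tilde y)+\tau\sum_jk_j\|P_j\tilde e\|^2+\sum_j\frac\tau{4k_j}\|P_jg\|^2.$$

Assumption 5 implies $g/2\in\mathcal G$. Thus, the slow levels contribute at most $b(m)$ to the last sum. A fast level has $\tau/k_j\le1/\beta$, so by (5), the fast levels contribute at most $B(\tilde\omega)/2$. It follows that $\mathbb EB(\tilde\omega)\lesssim\bar Y$.

Finally, (19) and (20) give $\mathbb EB(\hat\omega)\lesssim(1+\beta\tau/(Sm))\bar Y$, and $\beta\tau/(Sm)\lesssim\kappa/(ST^2)$. □

### 3) Proof for Theorem 2

We take $\omega_0=0$ and treat each term separately. It suffices to bound the average error over a random instance.

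For level $j$, write $H=H_{j-1}$. Our losses will be identical within each group of level $j$, and their overall dissimilarity will be at most $H$ at every point. This implies Assumption 5.

*Few sampled groups:* Suppose $ST\le K_j/2$. Draw $\vartheta$ uniformly from $[0,1]$, and give each group $G$ of level $j$ an independent Bernoulli$(\vartheta)$ label $X_G$. Its clients have the scalar loss $\mu\omega^2/2-HX_G\omega$. Then $\omega^\star=H\bar X/\mu$, where $\bar X$ is the average label.

The algorithm observes at most $ST$ labels, and we reveal more until it has exactly $ST$. The expected posterior variance of $\vartheta$ is $1/(6(ST+2))$. At least half of the labels are unobserved, so the posterior variance of $\bar X$ is at least a quarter of that of $\vartheta$. The error is therefore at least $H^2/(72\mu ST)$.

*Gradient noise:* Give every client the loss $\mu\omega^2/2-\sigma\vartheta\omega$. Answer each query with $\mu\omega-\sigma X$ for a fresh Bernoulli$(\vartheta)$ variable $X$. The error is at least $\sigma^2/(6\mu(QST+2))$.

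*Chain instance:* The remaining terms use the alternating chains of [22] and the random orthogonal copies of [11]. Split the clients into $K$ equal classes, each a union of groups of level $j$, and pair up the classes. Let

$$L=4\big\lceil\min\{T,2ST/K\}\big\rceil.$$

We claim that if $300KL^2\le\kappa$, then the error is $\Omega(H^2/(\mu KL^2))$.

The claim finishes the proof. Taking $j=1$ and $K=2$ gives $L=4T$ and the term $H_0^2/(\mu T^2)$. If $K_j/2<ST\le c_0(K_j+\sqrt{\kappa K_j})$ with $c_0\le1/4$, take $K=K_j$. Then $L\le16ST/K_j$ and $ST\le2c_0\sqrt{\kappa K_j}$. For small $c_0$, the claim applies and gives $\Omega(H^2K_j/(\mu S^2T^2))$.

To prove the claim, draw uniformly random orthonormal vectors $u_{l,i}\in\mathbb R^D$, for $l\le K/2$ and $i\le L$. Set

$$h=\frac H{2K\sqrt L},\qquad\Lambda=128\mu L^2,\qquad\psi(t)=\int_0^t\min\{h,\Lambda\max\{r,0\}\}\,dr.$$

Let $s(\omega)=\sqrt{1+\|\omega\|^2}$. For a small $\varepsilon>0$ and $i<L$, define the *link*

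$$\psi_{l,i}(\omega)=\psi\big(\langle u_{l,i}-u_{l,i+1},\omega\rangle-2\varepsilon s(\omega)\big).$$

In pair $l$, one class owns the odd links and the other owns the even links. A client has exact gradients and the loss

$$f_n(\omega)=\mu\|\omega\|^2+K\Big(-\frac h2\langle u_{l,1},\omega\rangle+\sum_{i\text{ owned}}\psi_{l,i}(\omega)\Big).$$

For $\varepsilon=0$, this loss is $2\mu$-strongly convex and has smoothness $2\mu+2K\Lambda<\beta$. The gradient of its second term has norm at most $K(h/2+h\sqrt L)\le3H/4$. The gradient of $s$ is 1-Lipschitz and has norm at most one. Hence, these bounds change by $o(1)$ as $\varepsilon\to0$, uniformly in $\omega$, $D$, and the vectors. For small $\varepsilon$, the assumptions hold. Moreover, $\|\nabla F(0)\|\le H$, which bounds the initial gap and gives $\|\omega^\star\|\le H/\mu$.

*Location of the minimizer:* Let $F_0$ be obtained from $F$ by setting $\varepsilon=0$ and replacing $\psi(t)$ with $h\max\{t,0\}$. Choosing the subgradient $h(1-i/L)$ on link $i$ shows that $F_0$ is minimized at

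$$\omega^\circ=\frac h{2\mu L}\sum_{l,i}u_{l,i},\qquad\text{with}\quad\mu\|\omega^\circ\|^2=\frac{H^2}{32\mu KL^2}.$$

We have $0\le F_0-F\le(KL/2)(h^2/(2\Lambda)+2h\varepsilon s)$. By the strong convexity of $F_0$,

$$\mu\|\omega^\star-\omega^\circ\|^2\le F_0(\omega^\star)-F(\omega^\star)\le\frac\mu{64}\|\omega^\circ\|^2+o(1). \tag{21}$$

*Hidden directions:* Let $r_l$ be one plus the number of earlier rounds in which a client of pair $l$ was selected. Consider a truncated run in which such a client's links with $i>r_l$ are dropped. Call $u_{l,i}$ *revealed* if $i\le r_l$.

A truncated loss involves only revealed vectors, together with $u_{l,r_l+1}$ if the client owns link $r_l$. By parity, none of that client's dropped links involves any of these vectors. By induction, all earlier rounds are determined by the revealed vectors and the algorithm's randomness.

Condition on these and on the client's possible extra vector. Its queries are then fixed, while each other vector $u$ is uniform on the unit sphere of a subspace of dimension at least $D-KL$. For each query $\omega$, Chebyshev's inequality gives

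$$\mathbb P\big(|\langle u,\omega\rangle|>\varepsilon s(\omega)\big)\le\frac1{\varepsilon^2(D-KL)}.$$

The same bound holds for the output and each vector that is unrevealed at the end. For large $D$, a union bound shows that none of these events occurs with probability at least $1/2$. In that case, every dropped link has zero gradient at its owner's queries, so the true and truncated runs coincide.

At most $K/2+\min\{KT/2,ST\}\le KL/4$ vectors are ever revealed, which is half of them. On the event above,

$$\|\hat\omega-\omega^\circ\|\ge\|\omega^\circ\|/\sqrt2-\varepsilon\sqrt{KL}\,s(\hat\omega).$$

Since $s(\hat\omega)\le1+\|\omega^\circ\|+\|\hat\omega-\omega^\circ\|$, (21) gives $\|\hat\omega-\omega^\star\|\ge\|\omega^\circ\|/2$ for small $\varepsilon$. Choosing first $\varepsilon$ and then $D$ proves the claim. □
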